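# Regression discontinuity design with covariates and rough selection on gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theory for the fuzzy regression discontinuity design (RDD) usually assumes that the observed outcome regression is twice differentiable in the running variable. When take-up varies with the running variable, this restricts selection on unobserved gains. This paper derives minimax rates for the complier effect without that restriction. Outcomes are bounded. Mean potential outcomes and the first stage have two derivatives in the running variable and $\lambda\ge2$ derivatives in $L$ continuous covariates. The design density is bounded above and below, is smooth in the running variable on each side, and may be unknown if $\lambda>L/2$. With unrestricted selection on gains, the minimax rate is $n^{-1/3}$. If the first stage has slope bounded away from zero in one covariate, it rises to $n^{-(6\lambda+2L)/(15\lambda+6L)}$. Covariates thus improve the rate, but a curse of dimensionality appears for every finite $\lambda$. The exact rate is also found when the marginal treatment effect and the covariate density are Hölder continuous. This gives a necessary and sufficient condition for the univariate rate $n^{-2/5}$.

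## 1 Introduction

This paper determines how fast the complier effect in a fuzzy RDD can be estimated when the potential outcomes and the first stage are smooth, but selection into treatment is not. The starting point is Frölich (2007) and its successor, Frölich and Huber (2019). There the distribution of the covariates $X$ may jump at the threshold. The rate $n^{-2/5}$ of Hahn, Todd, and van der Klaauw (2001) and Porter (2003) is obtained for any number $L$ of covariates, given $\lambda>L/2$ derivatives in $X$. Covariates remove bias and reduce variance, but neither their use nor their number affects the rate. This conclusion turns out to rest on an assumption about unobservables.

Suppose a grant is offered to applicants whose test score exceeds a cutoff, and the treatment is college enrollment. Enrollment jumps at the cutoff, and it also rises with the score on either side. Each further point brings in new marginal entrants. The slope of mean earnings therefore contains their gain from college, and its curvature contains the change in that gain from one set of entrants to the next. If latent groups with different returns enter one after another, mean earnings have kinks, even though every potential outcome is smooth in the score.

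Now let enrollment also depend on a continuous covariate, such as distance to college. An applicant with a higher score and a longer distance can have the same enrollment probability as an applicant at the cutoff. One can then extrapolate to the cutoff along curves on which the first stage is constant, and along these curves selection does not change. The covariate need not be excluded from the outcome equation. The curves must be estimated, however, and here the dimension of $X$ enters.

Let $\alpha\in[0,1]$ be the Hölder exponent of the marginal treatment effect in the unobserved resistance to treatment. Let $\beta\in[0,1]$ be that of the covariate density in the coordinate $X_1$. The value zero means no smoothness. Under the boundedness and smoothness conditions of Assumption 1, and if $\lambda>L/2$ or the design density is known, the minimax absolute error has exact order $n^{-e}$, with $e$ as follows.

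| Situation | Exponent $e$ |
|---|---|
| No condition on how $X$ enters the first stage | $\dfrac{1+\alpha}{3+2\alpha}$ |
| $X_1$ shifts the first stage (Assumption 2); $X$ is balanced and not used; $\alpha+\beta<1$ | $\dfrac{1+\alpha+\beta}{3+2\alpha+2\beta}$ |
| $X_1$ shifts the first stage; $X$ is used | $\min\left\{\dfrac25,\ \dfrac{6\lambda+2L}{5\lambda+2L}\cdot\dfrac{1+\alpha+\beta}{3+2\alpha}\right\}$ |
| The same, with the first stage known | $\dfrac25$ |

The third row is the main result. With a Lipschitz density, it shows that the univariate rate needs no restriction at all on selection on gains. With $\alpha=\beta=0$, it shows that no finite $\lambda$ removes the curse of dimensionality.

Calonico, Cattaneo, Farrell, and Titiunik (2019), Noack, Olma, and Rothe (2021) and Ma, Sasaki, and Yu (2026) use covariates to lower the variance at the usual rate, with smooth reduced forms. Caetano, Caetano, and Escanciano (2026) use covariate variation in the first-stage jump to reweight compliers, which changes the estimand. Dong (2018) studies smoothness conditions for identification. I know of no earlier minimax analysis of the present model. The first row is an elementary variant of Stone (1980).

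Several ideas are borrowed. Smoothing along level sets appears in the estimation of composite functions by Juditsky, Lepski, and Tsybakov (2009). The gain in smoothness from averaging resembles the averaging lemmas of Golse, Lions, Perthame, and Sentis (1988). The estimator uses minimax linear weights (Donoho 1994; Armstrong and Kolesár 2018; Imbens and Wager 2019), analysed by comparison with infeasible weights as in Hirshberg and Wager (2021). The lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Section 2 sets up the model. Section 3 gives the estimator and the lower bound, and Section 4 treats a known first stage.

## 2 RDD with rough selection on gains

The running variable $Z$ takes values in $[-1,1]$, the threshold is zero, and $X\in\mathcal X=[0,1]^L$. We observe $n$ independent copies of $(Y,D,X,Z)$, where $Y=Y^D$. Treatment follows the latent index rule that Vytlacil (2002) relates to monotonicity:
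$$D=1\{V\le d(X,Z)\}.$$
The resistance $V$ is uniform on $[0,1]$ and independent of $(X,Z)$. Superscripts $+$ and $-$ denote restrictions to the two sides of the threshold, extended to $z=0$ by limits. Write
$$\mu_t(x,z,v)=E[Y^t\mid X=x,Z=z,V=v],\qquad \Delta=\mu_1-\mu_0 .$$
Thus $\Delta$ is the marginal treatment effect of Heckman and Vytlacil (2005). With $m_0=\int_0^1\mu_0\,dv$, the regression of $Y$ on $(X,Z)$ is
$$m^\pm(x,z)=m_0(x,z)+\int_0^{d^\pm(x,z)}\Delta(x,z,v)\,dv. \tag{1}$$

Let $f$ be the joint density of $(X,Z)$, and put
$$\bar f(x)=\tfrac12\{f^+(x,0)+f^-(x,0)\},\qquad \psi(g)=\int g(x,0)\bar f(x)\,dx .$$
The target is
$$\gamma=\frac{\psi(m^+)-\psi(m^-)}{\psi(d^+)-\psi(d^-)} . \tag{2}$$
By (1), this is the mean effect at the threshold for units with $d^-(X,0)<V\le d^+(X,0)$. When $Z$ has a continuous density, it is the complier effect in Theorem 1 of Frölich (2007).

Fix integers $L\ge1$ and $\lambda\ge2$, numbers $\alpha,\beta\in[0,1]$, and a constant $A\ge8$. A function $g(x,z)$ belongs to $\mathcal H$ if its derivatives $\partial_x^k\partial_z^lg$ with $|k|/\lambda+l/2\le1$ are continuous and bounded by $A$ on its domain. This includes all derivatives of total order at most two.

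**Assumption 1:**

i) *Outcomes:* $Y^0,Y^1\in[0,1]$. For every $v$, the functions $\mu_0(\cdot,\cdot,v)$ and $\mu_1(\cdot,\cdot,v)$ belong to $\mathcal H$ on $\mathcal X\times[-1,1]$.

ii) *Selection on gains:* $|\Delta(x,z,v)-\Delta(x,z,v')|\le A|v-v'|^\alpha$.

iii) *First stage:* $d^+$ and $d^-$ belong to $\mathcal H$ and take values in $[0,1]$.

iv) *Compliers:* $d^+(x,0)\ge d^-(x,0)$ and $\psi(d^+)-\psi(d^-)\ge1/A$.

v) *Design:* $1/A\le f^\pm\le A$ and $|\partial_z^2f^\pm|\le A$. If $x$ and $x'$ differ only in their first coordinate, then $|f^\pm(x,0)-f^\pm(x',0)|\le A|x_1-x_1'|^\beta$.

The Hölder conditions are vacuous when $\alpha=0$ or $\beta=0$. The covariate distribution may jump at the threshold.

The derivative of (1) in $z$ contains the term $\Delta(x,z,d^\pm)\,\partial_zd^\pm$. Where the first stage is sloped, a second derivative of $m^\pm$ therefore requires a derivative of $\Delta$ in $v$. This is the restriction implicit in Assumption 2 of Frölich (2007).

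The minimax risk of a class of laws is $\inf_{\hat\gamma}\sup_PE_P|\hat\gamma-\gamma|$. When $f$ or $d$ is called known, the estimator may depend on it, and the supremum is still over the whole class. Throughout, $n$ is large, and $c,C$ are positive constants depending only on $L,\lambda,\alpha,\beta,A$.

**Theorem 1 (Cost of rough selection)** *Suppose $\lambda>L/2$ or $f$ is known. The minimax risk under Assumption 1 is of exact order $n^{-(1+\alpha)/(3+2\alpha)}$. The lower bound holds even with a uniform design and a known first stage that is linear on each side.* (Proof in appendix.)

In the least favourable case the covariates do not enter the first stage. From now on, one of them does. Write $\partial_1=\partial/\partial x_1$.

**Assumption 2:** $|\partial_1d^+(x,0)|\ge1/A$ and $|\partial_1d^-(x,0)|\ge1/A$ for all $x$.

## 3 Statistical properties

Define
$$\rho=\frac{\lambda}{5\lambda+2L},\qquad \delta=n^{-\rho},\qquad w_n=\Big(\frac\delta n\Big)^{1/(3+2\alpha)},\qquad r_n=n^{-2/5}+w_n^{1+\alpha+\beta}. \tag{3}$$

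These quantities have a simple interpretation. The slope of the first stage can be estimated with error $\delta$. Along an estimated level curve of length $h$, the true first stage thus drifts by $\delta h$, causing a bias of order $(\delta h)^{1+\alpha}$. This equals the standard deviation $(nh)^{-1/2}$ when $\delta h=w_n$. Averaging over $X_1$ reduces the bias further, except for the part of the density that oscillates on the scale $w_n$ or below. That part has height $w_n^\beta$.

### 3.1 Level-curve estimator

I describe the estimation of $\psi(m^+)$ and $\psi(d^+)$. The left side is treated symmetrically. Let $\mathcal M$ be the set of pairs $(m,d)$ on $\mathcal X\times[0,1]$ allowed by (1), Assumption 1(i)–(iii) and Assumption 2. Split the sample in half.

The first half estimates the level curves. Take a smallest set of admissible first stages that approximates all of them within $C\delta^2$, uniformly on $\mathcal X\times[0,\delta]$, with $C$ as in Lemma A3. Select $\hat d$ from this set by least squares of $D$, using the observations with $0\le Z\le\delta$. Put
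$$\hat b(x)=\frac{\partial_z\hat d(x,0)}{\partial_1\hat d(x,0)},\qquad \Lambda(d)=1+\delta^{-2}\int\{\partial_zd(x,0)-\hat b(x)\,\partial_1d(x,0)\}^2dx .$$
The factor $\Lambda(d)$ is large when the level curves of $d$ disagree with the estimated ones.

The second half, of size $N$, is used for weighting. Let $K(u)=(4-6u)1\{0\le u\le1\}$, so that $\int K=1$ and $\int uK=0$. Following the boundary correction in the second step of Frölich (2007), estimate the functional $\psi$ by
$$\hat\psi(m)=\frac1N\sum_i m(X_i,0)\,\frac{K(|Z_i|/h)}{2h},\qquad h=n^{-1/5}.$$
Choose weights $W_i$ for the observations with $Z_i\ge0$ to minimize
$$Q(W)=\Big(\sum_iW_i^2\Big)^{1/2}+\sup_{(m,d)\in\mathcal M}\frac{\big|\sum_iW_im(X_i,Z_i)-\hat\psi(m)\big|}{\Lambda(d)} . \tag{4}$$
Estimate $\psi(m^+)$ by $\sum W_iY_i$ and $\psi(d^+)$ by $\sum W_iD_i$. Insert these and their left counterparts into (2), truncating the denominator from below at $1/A$. Call the result $\hat\gamma_{LC}$.

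**Theorem 2 (Rate of the level-curve estimator)** *Under Assumptions 1 and 2:*

*a) If $\lambda>L/2$, then $E|\hat\gamma_{LC}-\gamma|\le Cr_n$.*

*b) If $f$ is known, the same bound holds for all $L$ and $\lambda\ge2$, with the explicit weights (A4) in place of the minimizer of (4).* (Proof in appendix.)

The estimator in part (a) does not use $\beta$. It does use $\alpha$, $\lambda$ and $A$, and no claim is made that (4) is cheap to compute.

### 3.2 Lower bound

**Theorem 3 (Minimax lower bound)** *For all $L\ge1$, $\lambda\ge2$ and $\alpha,\beta\in[0,1]$, the minimax risk under Assumptions 1 and 2 is at least $cr_n$. This remains true if $f$ is known and $X$ is independent of $Z$.* (Proof in appendix.)

In the hard case, the marginal treatment effect and the covariate density oscillate with the same period, of order $w_n$. The sign of $\gamma$ records whether the two oscillations are in phase at the threshold. The first stage carries a random perturbation that is too small to be estimated, yet large enough to scramble the phase once $Z$ exceeds $w_n/\delta$. The work lies in showing that observations further away cannot be linked together to recover the phase.

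If $\lambda>L/2$ or $f$ is known, Theorems 2 and 3 show that the univariate rate is attainable if and only if
$$\alpha(5\lambda+L)+5\beta(3\lambda+L)\ \ge\ L. \tag{5}$$
Little smoothness is needed. When $\lambda>L/2$, either $\beta\ge2/25$ or $\alpha\ge2/7$ suffices. For known $f$ and fixed $\lambda$, condition (5) holds in every dimension exactly when $\alpha+5\beta\ge1$.

For $\alpha=\beta=0$, condition (5) always fails. With $\lambda=2$, the rates for one, two and three covariates are then $n^{-7/18}$, $n^{-8/21}$ and $n^{-3/8}$. This does not contradict Frölich (2007), whose smoothness conditions exclude these laws.

### 3.3 Rate improvement through the use of covariates

Proposition 3 of Frölich (2007) compares estimators with and without covariates when the covariates are balanced. There the gain is a constant factor in the variance. Here it can be a power of $n$.

**Proposition 4 (Estimators that ignore $X$)** *Let $s=1+\alpha+\beta<2$. Consider the laws satisfying Assumptions 1 and 2 and $f^+(\cdot,0)=f^-(\cdot,0)$. The minimax risk among estimators based only on $(Y_i,D_i,Z_i)$ is of exact order $n^{-s/(2s+1)}$.* (Proof in appendix.)

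This rate is polynomially slower than $r_n$ throughout the stated range. For example, take $\alpha=0$, $\beta=1/5$ and $\lambda>L/2$. The best rate is $n^{-6/17}$ without the covariates and $n^{-2/5}$ with them.

## 4 Extension to a known first stage

The first stage may be known, for instance when treatment is assigned by a lottery whose odds depend on $(X,Z)$.

**Proposition 5 (Known first stage)** *Suppose $d$ is known, and that $\lambda>L/2$ or $f$ is known. The minimax risk under Assumptions 1 and 2 is of exact order $n^{-2/5}$ for all $\alpha,\beta\in[0,1]$.* (Proof in appendix.)

The dependence of $r_n$ on $L$ is therefore due entirely to not knowing the level curves.

## 5 Conclusions

A twice differentiable reduced form in a fuzzy RDD implicitly assumes smooth selection on gains. In the model studied here, dropping that assumption lowers the minimax rate to $n^{-1/3}$. A continuous covariate that shifts take-up recovers part of the loss, and all of it exactly when (5) holds. When (5) fails, the rate deteriorates with the number of covariates.

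These results concern rates of estimation. They do not cover confidence intervals, discrete covariates, or the finer rates when the first stage has isolated stationary points. For $\lambda\le L/2$ with unknown $f$, only lower bounds on the minimax risk over all estimators have been proved.

## A Appendix: Proofs

For the upper bounds we work on $z\ge0$ and drop the superscript. The left side follows by reflection. Extend $\Delta$ to all real $v$ by its values at $0$ and $1$, and put $G(x,z,v)=\int_0^v\Delta(x,z,t)\,dt$. Let $e_1$ be the first unit vector.

### A.1 Three lemmas

**Lemma A1** *Let $S=[y_0,y_1]\times[0,1]^{L-1}\subset\mathcal X$. Let $\xi_1,\xi_2$ be functions on $S$ that are bounded by $C$ and $C$-Lipschitz in $x_1$. Put*
$$p_u(x)=\big(x+u\xi_1(x)e_1,\ u\xi_2(x)\big),\qquad \eta(x)=\xi_1(x)\partial_1d(x,0)+\xi_2(x)\partial_zd(x,0).$$
*Suppose $h\le c$ and $p_u(x)\in\mathcal X\times[0,1]$ for $0\le u\le h$. For a function $g$ with $|g|\le\bar g$, define*
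$$B=\int_0^1K(u)\int_Sg(x)\{m(p_{hu}(x))-m(x,0)\}\,dx\,du .$$
*Let $\|\eta\|$ be the $L^2(S)$ norm.*

*a) Under Assumption 1, $|B|\le C\bar g\{h^2+(h\|\eta\|)^{1+\alpha}\}$.*

*b) If Assumption 2 also holds and $g$ is $(\bar g/w)$-Lipschitz in $x_1$, where $0<w\le1$, then $|B|\le C\bar gh^2(1+w^{\alpha-1}\|\eta\|^2)$.*

*Proof.* Write $v(x)=d(x,0)$, so that $d(p_u)=v+u\eta+O(u^2)$. The functions $m_0$ and $G$ have bounded second derivatives in $(x,z)$. Both $G$ and its gradient in $(x,z)$ are Lipschitz in the last argument. Hence
$$m(p_u(x))=m(x,0)+u\,m_1(x)+\int_0^u\eta\,\{\Delta(x,0,v+t\eta)-\Delta(x,0,v)\}\,dt+O(u^2),$$
where $m_1$ does not depend on $u$. The kernel removes the linear term. The integral is at most $A|u\eta|^{1+\alpha}$ in absolute value, and Hölder's inequality gives (a).

For (b) it suffices to show, for $t\le h$, that
$$\Big|\int_Sg\eta\,\{\Delta(x,0,v+t\eta)-\Delta(x,0,v)\}\,dx\Big|\le C\bar g\,t\,(1+w^{\alpha-1}\|\eta\|^2). \tag{A1}$$
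Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the moving average of $\Delta$ over an interval of length $w$ in the last argument. Then $\Delta_1$ is $Aw^{\alpha-1}$-Lipschitz in that argument, so it satisfies (A1). The remainder has $|\Delta_2|\le Aw^\alpha$, and it is $C$-Lipschitz in $x_1$ when the last argument is fixed.

Fix $x_2,\dots,x_L$, write $y=x_1$, and suppress the fixed arguments. Except within distance $Ct$ of the endpoints, there is a unique $y^*\in[y_0,y_1]$ with
$$v(y^*)=v(y)+t\eta(y).$$
Since $|v'|\ge1/A$ and both $v'$ and $\eta$ are Lipschitz,
$$|y^*-y|\le At|\eta(y)|,\qquad \frac{dy^*}{dy}=\frac{v'(y)+t\eta'(y)}{v'(y^*)}=1+O(t)\quad\text{a.e.}$$
Let $H(y)=g(y)\eta(y)\Delta_2(y,v(y))$. Replace $g(y)$ by $g(y^*)$, and then replace $y$ by $y^*$ in the other two factors. This gives
$$\big|g(y)\eta(y)\Delta_2(y,v(y^*))-H(y^*)\big|\le C\bar g\,t\,\{w^{\alpha-1}\eta(y)^2+1\}.$$
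A change of variables gives $\int H(y^*)\,dy=\int_{y_0}^{y_1}H(y)\,dy+O(\bar gt)$. The excluded end intervals also contribute $O(\bar gt)$. Integrating over the other coordinates proves (A1) for $\Delta_2$. ∎

**Lemma A2** *Let Assumptions 1 and 2 hold. Define $\delta,w_n,r_n$ by (3), with $\rho$ any fixed number in $(0,1/5]$, on which the constants may depend. Let $\hat b$ be bounded by $C$ and $C$-Lipschitz in $x_1$. There is a function $\omega$, supported on $\mathcal X\times[0,n^{-1/5}]$ and constructed from $\hat b$ and $\bar f$, such that*
$$\|\omega\|_1\le C,\qquad \frac{\|\omega\|_2}{\sqrt n}\le Cr_n,\qquad \Big|\int\omega m-\psi(m)\Big|\le Cr_n\Lambda(d)\quad\text{for all }(m,d)\in\mathcal M .$$

*Proof.* Divide $\mathcal X$ into the slab $\delta\le x_1\le1-\delta$ and two edge slabs. Take $(\xi_1,\xi_2)=(-\hat b,1)$ on the middle slab and $(\xi_1,\xi_2)=(0,\delta)$ on the edges. On each slab, $\|\eta\|^2\le C\delta^2\Lambda(d)$.

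For $|g|\le\bar g$ and $h\le cn^{-1/5}$, define $\omega_{g,h}$ by requiring, for all bounded $F$,
$$\int\omega_{g,h}F=\int_0^1K(u)\int_{\mathcal X}g(x)F(p_{hu}(x))\,dx\,du .$$
Let $c$ be small and $z\le h$. The map $x_1\mapsto x_1-z\hat b(x)$ then sends the middle slab into $\mathcal X$ and has derivative between $1/2$ and $3/2$. The middle slab therefore contributes a function bounded by $C\bar g/h$ on a set of volume at most $h$. The edges contribute a function bounded by $C\bar g/(\delta h)$ on a set of volume $2\delta^2h$. Thus
$$\|\omega_{g,h}\|_1\le C\bar g,\qquad \|\omega_{g,h}\|_2\le C\bar gh^{-1/2}.$$

Let $t_j=2^{-j}$ and choose $J$ with $t_J\le w_n<2t_J$. We use a decomposition
$$\bar f=\sum_{j=0}^Jg_j,\qquad |g_j|\le Ct_j^\beta,\qquad g_j\text{ is }Ct_j^{\beta-1}\text{-Lipschitz in }x_1\text{ for }j<J. \tag{A2}$$
If $\beta>0$, let $\bar f_j$ be the piecewise linear interpolant of $\bar f$ in $x_1$ with mesh $t_j$. Take $g_0=\bar f_0$, $g_j=\bar f_j-\bar f_{j-1}$ for $0<j<J$, and $g_J=\bar f-\bar f_{J-1}$. If $\beta=0$, take $g_J=\bar f$ and omit the other indices from all sums.

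Set
$$E_j=1+\delta^2t_j^{\alpha-1},\qquad h_j=cn^{-1/5}E_j^{-2/5},\qquad \omega=\sum_j\omega_{g_j,h_j}.$$
Then $\|\omega\|_1\le C\sum_jt_j^\beta\le C$. Put $\varepsilon_j=n^{-2/5}t_j^\beta E_j^{1/5}$. Term $j$ contributes at most $C\varepsilon_j$ to $\|\omega\|_2/\sqrt n$. For $j<J$, its bias is at most $C\varepsilon_j\Lambda(d)$ by Lemma A1(b).

For $j=J$ we have $(h_J\delta/t_J)^5\le\delta/(nt_J^{3+2\alpha})\le C$. Lemma A1(a) therefore bounds the bias by $C(n^{-2/5}+w_n^{1+\alpha+\beta})\Lambda(d)$. Finally,
$$\sum_j\varepsilon_j\le Cn^{-2/5}+(\delta/n)^{2/5}\sum_jt_j^{(\alpha+5\beta-1)/5}.$$
If $\alpha+5\beta<1$, the last sum is dominated by $j=J$. Since $\delta/n=w_n^{3+2\alpha}$, the second term is then at most $Cw_n^{1+\alpha+\beta}$. Otherwise it is at most $Cn^{-2/5}\delta^{2/5}\log n\le Cn^{-2/5}$. ∎

**Lemma A3** *Let $h^2\le\varepsilon\le1/2$, and use the supremum norm on $\mathcal X\times[0,h]$. The admissible first stages contain a $C\varepsilon$-net of log-cardinality at most $C\varepsilon^{-L/\lambda}$. If $\lambda>L/2$, the regressions (1) contain a $C\varepsilon$-net of log-cardinality at most $C\varepsilon^{-\nu}$ for some $\nu<2$. Both statements hold with or without Assumption 2.*

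*Proof.* A ball of $C^\lambda(\mathcal X)$ has $\varepsilon$-entropy at most $C\varepsilon^{-L/\lambda}$ in supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). Each of $d$, $m_0$ and $G$ is within $Ch^2$ of its linear interpolant between $z=0$ and $z=h$. This covers $d$ and $m_0$. Doubling the radius lets us take the net inside the class.

Since $G$ is 1-Lipschitz in $v$, it remains to cover the functions $(x,v)\mapsto G(x,z,v)$ for fixed $z$. Interpolate linearly in $v$ with mesh $2^{-J}\asymp\varepsilon$. The interpolant is
$$vG(x,z,1)+\sum_{j<J}\sum_{k<2^j}c_{jk}(x)T_{jk}(v),$$
where $T_{jk}$ is the tent of height one on the $k$th dyadic interval of length $2^{-j}$. The coefficient $c_{jk}$ is half the difference between the integrals of $\Delta$ over the two halves of that interval. Hence $2^jc_{jk}$ lies in a fixed ball of $C^\lambda(\mathcal X)$.

Tents of the same level do not overlap, so it suffices to cover each coefficient within $\varepsilon/J$. The total entropy is at most
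$$C\sum_{j<J}2^j(2^{-j}J/\varepsilon)^{L/\lambda}\le CJ^{1+L/\lambda}\varepsilon^{-\max(1,L/\lambda)}\le C\varepsilon^{-\nu}$$
for any fixed $\nu$ strictly between $\max(1,L/\lambda)$ and $2$. ∎

### A.2 Proof of Theorem 2 and of the other upper bounds

*First step.* For least squares over a finite class of uniformly bounded functions with a bounded response, the mean integrated squared error is at most twice the best error in the class plus $C(1+\log\text{cardinality})/n$ (Györfi, Kohler, Krzyżak, and Walk 2002, Theorem 7.1). Apply this with the response and the candidates multiplied by $1\{0\le Z\le\delta\}$. By Lemma A3 and $n\delta^{5+2L/\lambda}=1$, the error $e=\hat d-d$ satisfies
$$E\int_{\mathcal X\times[0,\delta]}e^2\le C\big(\delta^5+\delta^{-2L/\lambda}/n\big)\le C\delta^5 .$$

Take a square of side $\delta$ in the $(x_1,z)$ plane with a corner at $(x,0)$. On this square, $e$ is within $C\delta^2$ of its tangent plane at that corner. An affine function with gradient $g$ has mean square at least $\delta^2|g|^2/12$ on the square. Integrating over $x$ gives
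$$\int\{\partial_1e(x,0)^2+\partial_ze(x,0)^2\}\,dx\le C\delta^{-3}\int_{\mathcal X\times[0,\delta]}e^2+C\delta^2 .$$
The function $\hat b$ is bounded and Lipschitz in $x_1$ because $\hat d$ is admissible. Also $\partial_zd-\hat b\,\partial_1d=\hat b\,\partial_1e-\partial_ze$ at $z=0$. Hence the true first stage satisfies
$$E\Lambda(d)\le C. \tag{A3}$$

*Known density.* Condition on the first half of the sample. With $\omega$ from Lemma A2, put
$$W_i^0=\frac{\omega(X_i,Z_i)}{Nf(X_i,Z_i)} . \tag{A4}$$
The sum $\sum W_i^0Y_i$ has mean $\int\omega m$ and standard deviation at most $Cr_n$. By Lemma A2 and (A3), its expected absolute error for $\psi(m)$ is at most $Cr_n$.

*Unknown density.* Let $\lambda>L/2$ and $F=\omega/f$. Replace each $m$ by its nearest point in a $Cn^{-2/5}$-net from Lemma A3. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner 1996, Lemma 2.3.1 and Corollary 2.2.8) give
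$$E\sup_m\Big|\frac1N\sum_i(Fm)(X_i,Z_i)-E(Fm)\Big|\le C\sqrt{\frac{EF^2}n}\int_0^1\varepsilon^{-\nu/2}d\varepsilon+Cn^{-2/5}E|F| .$$
This is at most $Cr_n$. The same inequality applies to $\hat\psi$, whose bias is $O(n^{-2/5})$ by Assumption 1(v). Thus $E\sup_m|\hat\psi(m)-\psi(m)|\le Cn^{-2/5}$.

Together with Lemma A2, these bounds show that $Q(W^0)$ has conditional expectation at most $Cr_n$ given the first half. The same holds for the minimizer $W$. This minimizer does not depend on the outcomes or treatments in the second half. Given the first half and all $(X_i,Z_i)$, the expected value of $|\sum W_iY_i-\psi(m)|$ is therefore at most
$$Q(W)\Lambda(d)+|\hat\psi(m)-\psi(m)| .$$
Taking expectations and using (A3) gives the bound $Cr_n$.

*The ratio.* The pair $(d,d)$ belongs to $\mathcal M$, as one sees by taking $Y^0=0$ and $Y^1=1$. The same bounds thus hold for $\psi(d)$. Since $|\gamma|\le1$, the error of the ratio is at most $A$ times the sum of the four component errors. This proves Theorem 2.

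*Proposition 5.* Take $\hat d=d$ and $\rho=1/5$. Then $\Lambda(d)=1$ and $w_n^{1+\alpha+\beta}\le n^{-2/5}$, and the argument is unchanged.

*Theorem 1.* Drop Assumption 2 from the definition of $\mathcal M$ and set $\Lambda\equiv1$. Use $\omega=\bar f(x)K(z/h)/h$ with $h=n^{-1/(3+2\alpha)}$. Lemma A1(a) with $(\xi_1,\xi_2)=(0,1)$ bounds the bias by $Ch^{1+\alpha}$. Also $\|\omega\|_2/\sqrt n\le Ch^{1+\alpha}$. The rest is as above.

*Proposition 4.* Estimate $\psi(m)$ by $(nh)^{-1}\sum_iY_iK(Z_i/h)$. Balance and the Lipschitz continuity of $m$ give
$$m(x,z)f(x,z)=m(x,z)\bar f(x)+z\,m(x,0)\,\partial_zf(x,0)+O(z^2).$$
The kernel removes the second term. For the first, use (A2) with $t_J\asymp h$ and Lemma A1 with $(\xi_1,\xi_2)=(0,1)$. The bias is at most
$$C\Big(h^2\sum_{j<J}t_j^{s-2}+h^s\Big)\le Ch^s .$$
The variance is at most $C/(nh)$. Take $h=n^{-1/(2s+1)}$ and form the ratio as before. ∎

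### A.3 Two-point lower bounds

The following objects are used in all lower bounds:

- $q(x)=(5+x_1)/8$;
- a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\phi(t-k)=1$, so that $\phi(0)=1$;
- a smooth $\kappa$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$.

In every example, $Z$ is uniform and independent of $X$, and the first stage jumps by $1/2$. For a function $G$ specified below and a sign $\sigma$, the outcomes $Y^0$ and $Y^1$ are Bernoulli with conditional means $1/2$ and $1/2+\sigma\,\partial_vG(Z,V)$.

Given $(X,Z)$, the four values of $(D,Y)$ then have probabilities $d/2\pm\sigma G(Z,d)$, $(1-d)/2$ and $(1-d)/2$. These are bounded away from zero. The Kullback–Leibler divergence between the samples with $\sigma=1$ and $\sigma=-1$ is therefore at most $Cn\,EG(Z,d(X,Z))^2$. If this is bounded, Le Cam's two-point argument bounds the risk below by a constant times the difference in $\gamma$.

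For small $c$, each example satisfies Assumption 1. The Hölder conditions follow because a function bounded by $w^\alpha$ with derivative bounded by $w^{\alpha-1}$ has $\alpha$-Hölder constant at most $2$, and likewise for $\beta$.

*Theorem 1.* Let $X$ be uniform, $d^-=1/8$ and $d^+=(5+z)/8$. Take
$$G=cw^{1+\alpha}\phi\big((v-5/8)/w\big),\qquad w=n^{-1/(3+2\alpha)}.$$
Then $\gamma=2\sigma cw^{1+\alpha}$, and the divergence is at most $Cnw^{3+2\alpha}=C$.

*Proposition 5 and the term $n^{-2/5}$ in Theorem 3.* Let $X$ be uniform, $d^+=q$ and $d^-=q-1/2$. Take $G=ch^2\phi(z/h)\kappa(v)$ with $h=n^{-1/5}$. Then $\gamma=2\sigma ch^2$, and the divergence is at most $Cnh^5=C$.

*Proposition 4.* Let $w=1/(2k)\asymp n^{-1/(2s+1)}$ with $k$ an integer. Let $\phi_0$ be smooth, nonzero and supported in $(0,1)$, with $|\phi_0|\le1$ and $\int\phi_0=0$. For signs $\epsilon_j$, put
$$g(t)=\sum_{j=k}^{2k-1}\epsilon_j\phi_0(t/w-j),\qquad R_g(t)=\int g(y)g(y+t)\,dy .$$
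Then $R_g(0)=\frac12\int\phi_0^2$. For $t\ge w$, $R_g(t)$ is a combination of at most $2k$ distinct products $\epsilon_j\epsilon_{j'}$ with $j<j'$, each with coefficient at most $w$ in absolute value. With independent random signs, $ER_g(t)^2\le w$ for these $t$. We can therefore fix signs with $\int_0^{1/2}R_g^2\le2w$.

Give $X$ the density $1+cw^\beta g(x_1)$. Take $d^+=q+z/16$, $d^-=q-1/2$ and $G=cw^{1+\alpha}g(8v-5)$. Then $G(d^-)=0$. Since $g$ is supported in $[1/2,1]$ and integrates to zero,
$$E[G(d^+(X,Z))\mid Z=z]=c^2w^sR_g(z/2),\qquad 0\le z\le1 .$$
When $X$ is not observed, this conditional mean replaces $G$ in the cell probabilities. The divergence is at most $Cnw^{2s+1}\le C$, while $\gamma=2\sigma c^2w^sR_g(0)$. ∎

### A.4 Proof of Theorem 3

By Section A.3, it remains to treat the case $(1+\rho)(1+\alpha+\beta)/(3+2\alpha)<2/5$. This inequality implies $5\rho(1+\alpha)<1-\alpha$, and hence $\rho(5+4\alpha)<1$. Equivalently, $w_n/\delta^2$ is a negative power of $n$.

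Choose $w\in[w_n/2,w_n]$ such that $1/(16\pi w)$ is an integer. Put
$$\tau=w/\delta^2,\qquad \ell=\delta^{2/\lambda},\qquad a=c_1w^{1+\alpha},$$
where $c_1\le1$ is chosen last. The constants $C$ below do not depend on $c_1$. Fix an integer $M\ge2$ so large that $\tau^M\le w/\delta$ for large $n$. We will use the relations
$$n\delta\ell^L=\delta^{-4},\qquad na^2w/\delta\le c_1^2 . \tag{A5}$$

**Step 1: The hypotheses.** Let $\chi(t)=1-(1-t)_+^3$. For $k=(k_0,\dots,k_L)\in\mathbb Z^{L+1}$ and $z\ge0$, define
$$\varphi_k(x,z)=\chi(z/\delta)\,\phi(z/\delta-k_0)\prod_{l=1}^L\phi(x_l/\ell-k_l).$$
These functions are nonnegative and sum to $\chi(z/\delta)$. Let the $\theta_k$ be independent with density $\pi(\theta)\propto(1-\theta^2)^{2M}$ on $[-1,1]$, and let $\sigma$ be an independent fair sign. Set
$$\zeta=c_0\delta^2\sum_k\theta_k\varphi_k,\qquad d^+=q+\zeta,\qquad d^-=q-\tfrac12,\qquad G(v)=a\,v\,\kappa(v)\cos(v/w).$$
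Give $X$ the density $1+\frac12w^\beta\cos(q(x)/w)$, and generate the outcomes as in Section A.3.

For $|j|/\lambda+l/2\le1$, we have $|\partial_x^j\partial_z^l\zeta|\le Cc_0\delta^{2-2|j|/\lambda-l}\le Cc_0$. Also $\zeta(x,0)=0$, $|G'|\le Cc_1w^\alpha$ and $|G''|\le Cc_1w^{\alpha-1}$. Assumptions 1 and 2 thus hold for all $(\theta,\sigma)$ when $c_0$ and $c_1$ are small. Fix such a $c_0$.

The choice of $w$ gives $\int q\cos(q/w)\,dx=0$. Consequently
$$\sigma\gamma=aw^\beta\int q\cos^2(q/w)\,dx\ge\tfrac5{16}c_1w^{1+\alpha+\beta}. \tag{A6}$$
We show that the mutual information between $\sigma$ and the sample is at most $Cc_1^2$.

**Step 2: Making the posterior a product.** Write $P_i=(X_i,Z_i)$. For $Z_i\ge0$, generate the data as follows, with independent draws given $(\theta,\sigma)$ and the $P_i$.

- Draw a label equal to $k$ with probability $\varphi_k(P_i)$, and no label with the remaining probability.
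- Draw $D_i$ with mean $q(X_i)+c_0\delta^2\theta_k$ if the label is $k$, and with mean $q(X_i)$ if there is none.
- Draw a sign $B_i$ with mean $\sigma\cos(d^+(P_i)/w)$. Multiply it by an independent sign with mean $2a$ to obtain $\tilde Y_i$.
- Set $Y_i=(1+\tilde Y_i)/2$ if $D_i=1$. Otherwise let $Y_i$ be a fair coin.

This reproduces the law of the sample, since $P(Y=1\mid D=1,X,Z)=1/2+\sigma G(d)/d$. The law of the observations with $Z_i<0$ does not depend on $(\theta,\sigma)$.

Let $\mathcal F$ consist of all positions $P_i$, labels and treatments. Then $\sigma$ is independent of $(\mathcal F,\theta)$. Given $\mathcal F$, the $\theta_k$ remain independent.

Let $n_k$ be the number of labels equal to $k$. Given the positions and labels, let $p=\pi\mathcal L$ be the joint density of $\theta_k$ and the corresponding treatments. The likelihood $\mathcal L$ is a product of $n_k$ factors that are affine in $\theta_k$. Given $\theta_k$, their scores are independent, centred and bounded by $C\delta^2$.

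The ratio $\mathcal L^{(j)}/\mathcal L$ is $j!$ times the $j$th elementary symmetric polynomial in these scores. For $j\le M$, its second moment is therefore at most $C(n_k\delta^4)^j$. Also $\int(\pi^{(j)})^2/\pi<\infty$ for $j\le M$. Integrating by parts $M$ times gives
$$|E(e^{\mathrm it\theta_k}\mid\mathcal F)|\le|t|^{-M}E\big(|p^{(M)}/p|\ \big|\ \mathcal F\big).$$
By Leibniz' rule,
$$E\Big[\,|E(e^{\mathrm it\theta_k}\mid\mathcal F)|\ \Big|\ \text{positions, labels}\Big]\le C|t|^{-M}(1+n_k\delta^4)^{M/2}. \tag{A7}$$

**Step 3: Replacing noise by erasures.** Let $R$ contain each index with $Z_i\ge0$ independently with probability $4a^2$. Then
$$I(\sigma;\text{sample})\le I(\sigma;\tilde Y\mid\mathcal F)\le I(\sigma;B_R\mid\mathcal F,R). \tag{A8}$$
The second inequality is the erasure comparison used by Polyanskiy and Wu (2020), and it is proved as follows. Multiplying a sign by independent noise with mean $2a$ contracts mutual information by the factor $4a^2$ (Ahlswede and Gács 1976). If $O$ denotes $\mathcal F$ and all other outputs, this gives
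$$I(\sigma;\tilde Y_i\mid O)\le4a^2I(\sigma;B_i\mid O).$$
The right side is the information obtained by revealing $B_i$ with probability $4a^2$. The chain rule lets us make this replacement for one index at a time.

Partition $\mathcal X\times[0,1]$ by the grid with mesh $\ell$ in each covariate and $\delta$ in $z$. Call two observations adjacent if their cells coincide or touch. The value $\zeta(P_i)$ involves only the $\theta_k$ at the vertices of the cell of $P_i$. Given $(\mathcal F,R,\sigma)$, the vectors $B_U$ for different connected components $U$ of $R$ are therefore independent. For a component $U$,
$$P(B_U=b\mid\mathcal F,R,\sigma)=2^{-|U|}\sum_{T\subset U}\sigma^{|T|}H_T\prod_{i\in T}b_i,\qquad H_T=E\Big[\prod_{i\in T}\cos\frac{d^+(P_i)}w\ \Big|\ \mathcal F\Big].$$
Only sets $T$ of odd size distinguish the two signs.

The information about a fair sign is at most the total variation distance between the two conditional laws, and this distance is subadditive over products. Enlarging the sum from components to all connected subsets, (A8) gives
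$$I(\sigma;\text{sample})\le E\sum_{U\subset R\ \text{connected}}\ \ \sum_{T\subset U,\ |T|\text{ odd}}|H_T| . \tag{A9}$$

**Step 4: Odd moments are small.** Fix a set $U$ of $u$ observations with $Z_i\ge0$, and a subset $T$ of odd size. Expanding the cosines bounds $|H_T|$ by the average, over signs $\epsilon_i$, of
$$\Big|E\Big[\exp\Big(\mathrm i\sum_kt_k\theta_k\Big)\ \Big|\ \mathcal F\Big]\Big|,\qquad t_k=\frac{c_0}\tau\sum_{i\in T}\epsilon_i\varphi_k(P_i). \tag{A10}$$
At most $2^{L+1}u$ of the $t_k$ are nonzero. Their sum is $c_0\Sigma/\tau$, where
$$\Sigma=\sum_{i\in T}\epsilon_i\chi(Z_i/\delta).$$
Hence some $k$, determined by the signs and the positions in $U$, has $|t_k|\ge c|\Sigma|/(u\tau)$.

Given those positions, $n_k$ is at most $u$ plus a binomial variable whose mean is at most $C\delta^{-4}$, by (A5). By posterior independence and (A7), the expectation of (A10) given the positions in $U$ is at most
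$$Cu^{2M}\min\{1,(\tau/|\Sigma|)^M\}.$$

Now condition only on the cells of the observations in $U$. If $\chi(Z_i/\delta)\ge1-1/(2u)$ for all $i\in T$, then $|\Sigma|\ge1/2$, because $|T|$ is odd.

Otherwise some $i\in T$ has $\chi(Z_i/\delta)<1-1/(2u)$. This observation lies in the first layer of cells, $0\le z<\delta$, where $Z_i/\delta$ is uniform and independent of the other positions. Since $\chi'\ge3(1-\chi)$, the density of $\chi(Z_i/\delta)$ on the range in question is at most $u$. Integrating over $Z_i$ gives at most
$$u\int_{\mathbb R}\min\{1,(\tau/|y|)^2\}\,dy=4u\tau .$$
Summing over $i$, we obtain
$$E\big[\,|H_T|\ \big|\ \text{cells of }U\big]\le Cu^{2M+2}\big(\tau^M+\tau\,1\{U\text{ meets the first layer}\}\big). \tag{A11}$$

**Step 5: Counting connected sets.** A connected set contains a spanning tree. By Cayley's formula, $u$ given observations are connected with probability at most $u^{u-2}(C\delta\ell^L)^{u-1}$. Requiring that they also meet the first layer multiplies this bound by $u\delta$.

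They all belong to $R$ with probability $(4a^2)^u$, and they have at most $2^u$ subsets. Moreover $\binom nuu^{u-2}\le(en)^u$ and $\tau^M\le w/\delta=\delta\tau$. Combining (A9) and (A11),
$$I(\sigma;\text{sample})\le C\,\frac{na^2w}\delta\sum_{u\ge1}u^{2M+3}\big(Cna^2\delta\ell^L\big)^{u-1}.$$
By (A5), $na^2\delta\ell^L=a^2/\delta^4\le\tau^2\to0$. The series is thus bounded, and the information is at most $Cc_1^2$.

For small $c_1$, Fano's inequality shows that every guess of $\sigma$ is wrong with probability at least $1/4$. Apply this to the sign of any estimator $\hat\gamma$. By (A6), its average risk over $(\theta,\sigma)$, and hence its maximum risk, is at least $cw_n^{1+\alpha+\beta}$. ∎
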